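\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\rbp}{\mathrm{RBP}}
\newcommand{\nbp}{\mathrm{NBP}}
\newcommand{\tb}{\mathrm{Beta}}

\title{Conjugacy of the Beta and Negative Binomial Processes\\
from Campbell's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Broderick, Mackey, Paisley, and Jordan
that the \emph{reparameterized beta process} ($\rbp$) is conjugate to the
\emph{negative binomial process} ($\nbp$). We write the joint Laplace functional
of the prior and the data as an expected product over atoms. At each fixed or
observed atom, we replace the factor containing the weight by its
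one-dimensional posterior mean. This removes a single term from the exponent in
Campbell's formula, and that term gives the ordinary component of the posterior.
The argument treats all observations at once and allows infinitely many fixed
atoms. It uses no truncation, marking theorem, thinning, or Palm calculus.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Many latent class models let an individual take part in several classes, and in
each of them several times. A document, for instance, may devote forty words to
one topic and five to another \citep{blei2003}. The individual is then described
by a vector of counts. If the number of classes is not bounded in advance, a
Bayesian analysis requires a prior on infinitely many class weights, together
with a rule for updating that prior.

For binary vectors the standard prior is the \emph{beta process}, whose update
rule is due to \citet{hjort1990}, \citet{kim1999}, and \citet{thibaux2007}. For
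general counts, \citet{bmpj2011} and, independently, \citet{zhou2012} paired the
beta process with a \emph{negative binomial process}. The main theorem of
\citet{bmpj2011} says that this pair is conjugate, provided that each fixed atom
is given two free beta parameters.

The update is easy to guess from the one-dimensional case. It needs proof because
the data select which of infinitely many randomly located atoms are seen, so that
Bayes' rule cannot simply be applied to a prespecified list of coordinates.
\citet{bmpj2011}, following \citet{kim1999}, integrate over configurations of
finitely many atoms and then pass to a limit. Shorter proofs have since appeared.
\citet{james2017} combines an exponential change of measure with a Palm
disintegration, and \citet{beraha2025} use Palm calculus to treat binary features
under non-Poisson priors. \citet{heaukulani2016} appeal to the posterior theorems
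of Hjort and Kim. The simplest proof known to us is that of \citet{bwj2018}, who
mark the Poisson process of atoms with counts and thin it by count value.

Our contribution is a proof that never describes the law of the selected atoms,
or of those left behind. We compare two expected products over \emph{all} the
atoms. Campbell's formula expresses each through a series of one-dimensional
integrals, and the two series agree in every term but one. The theorem follows
from this comparison.

Section~\ref{sec:crm} introduces the prior and the two elementary facts on which
the proof rests. Section~\ref{sec:conjugacy} states the conjugacy theorem and
compares our argument with earlier ones, and Section~\ref{sec:conclusions}
concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{Completely Random Measures} \label{sec:crm}

A random measure is \emph{completely random} (a CRM) if it gives independent
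masses to disjoint sets \citep{kingman1967}. As is usual for Poisson processes,
we take the space $\Psi$ of atom locations to have a measurable diagonal; every
separable metric space qualifies. Atom weights lie in an interval
$W\subseteq[0,\infty)$. Our CRMs have no deterministic part and are sums of two
independent components:
\begin{enumerate}
\item The \emph{fixed atoms} sit at the points of a deterministic set
$U=\{u_l\}_{l=1}^{L}$, where $0\le L\le\infty$. Their weights are independent,
and the weight at $u_l$ has law $h_l$.
\item The \emph{ordinary component} has an atom of weight $b$ at $\psi$ for each
point $(\psi,b)$ of a Poisson process with intensity $H(d\psi)\,\nu(db)$. Both
$H$ and $\nu$ are sigma-finite, and $H$ is continuous, i.e., it has no point
masses.
\end{enumerate}
We list all of the atoms together as $B=\sum_k b_k\delta_{\psi_k}$. Since $H$ is
continuous, the locations $\psi_k$ are almost surely distinct, and $H(U)=0$. To
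handle both components in one calculation, we put
\[
  \nu_\psi=h_l \quad\text{if } \psi=u_l,
  \qquad\qquad
  \nu_\psi=\nu \quad\text{if } \psi\notin U.
\]
Throughout, $B(g)=\int g\,dB$ and $e^{-\infty}=0$.

\subsection{Reparameterized beta process}

Let $\theta$, $\gamma$, and all $\rho_l$ and $\sigma_l$ be strictly positive. The
\emph{reparameterized beta process} of \citet{bmpj2011}, denoted
$\rbp(\theta,\gamma,\mathbf u,\boldsymbol\rho,\boldsymbol\sigma,H)$, is the CRM
with $W=(0,1)$ and
\begin{equation} \label{eq:rbp}
  h_l=\tb(\rho_l,\sigma_l),
  \qquad
  \nu(db)=\gamma\theta\,b^{-1}(1-b)^{\theta-1}\,db.
\end{equation}

\subsection{Laplace functionals}

\textbf{Campbell's formula.} For measurable $q:\Psi\times W\to[0,1]$,
\begin{equation} \label{eq:campbell}
  \E\prod_k q(\psi_k,b_k)
  =\exp\Big\{-\int D\,dH\Big\}\prod_{l}\big(1-D(u_l)\big),
  \qquad
  D(\psi)=\int\big(1-q(\psi,b)\big)\,\nu_\psi(db).
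\end{equation}
The product over $l$ expresses the independence of the fixed weights. The
exponential is Campbell's formula for the ordinary component
\citep[Ch.~3]{kingman1993}, which follows directly from the definition of a
Poisson process. If $q$ takes finitely many values, apply
$\E t^{X}=e^{-(1-t)\E X}$ to the independent Poisson counts $X$ of its level
sets. A general $q$ is a decreasing limit of such functions.

\medskip\noindent
\textbf{Uniqueness.} The joint law of random measures $\mu_0,\dots,\mu_N$ is
determined by their \emph{joint Laplace functional}
$\E\exp\{-\sum_n\mu_n(f_n)\}$, where the $f_n$ range over measurable functions
from $\Psi$ to $[0,\infty)$. Indeed, simple $f_n$ already give all mixed moments
of the bounded variables $e^{-\mu_n(A)}$.

\section{Conjugacy} \label{sec:conjugacy}

We now attach counts to the atoms of the prior and state how they update it.

\subsection{Negative binomial process}

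Let $r>0$, and let $B=\sum_k b_k\delta_{\psi_k}$ have weights less than one. A
draw from $\nbp(r,B)$ places an independent negative binomial count with
parameters $r$ and $b_k$ at each $\psi_k$. We collect $N$ conditionally
independent draws into one vector-valued measure,
\[
  \bI=(I_1,\dots,I_N)=\sum_k\bi_k\,\delta_{\psi_k}.
\]
Given the atoms of $B$, the vectors $\bi_k\in\{0,1,2,\dots\}^N$ are independent
with probability mass functions $p(\,\cdot\mid b_k)$, where
\begin{equation} \label{eq:nb}
  p(\bi\mid b)=b^{|\bi|}(1-b)^{Nr}\prod_{n=1}^N
  \frac{\Gamma(i_n+r)}{i_n!\,\Gamma(r)},
  \qquad |\bi|=i_1+\dots+i_N.
\end{equation}

\begin{theorem}[\citealp{bmpj2011}] \label{thm:main} \quad\\
\textbf{Summary:} Observing $\nbp$ draws turns an $\rbp$ prior into an $\rbp$
posterior.\\
\textbf{Detailed:} Let
$B\sim\rbp(\theta,\gamma,\mathbf u,\boldsymbol\rho,\boldsymbol\sigma,H)$, with
finitely or infinitely many fixed atoms. Given $B$, let $I_1,\dots,I_N$ be
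independent draws from $\nbp(r,B)$. Put $S=I_1+\dots+I_N$, and let $\{v_j\}$ be
the atom locations of $S$ outside $U$. Given $I_1,\dots,I_N$, the measure $B$ is
an $\rbp$ with the same continuous measure $H$, with
\[
  \theta_{post}=\theta+Nr,
  \qquad
  \gamma_{post}=\frac{\gamma\theta}{\theta+Nr},
\]
and with fixed atoms at $\{u_l\}\cup\{v_j\}$. The weight at $u_l$ has law
$\tb(\rho_l+S\{u_l\},\,\sigma_l+Nr)$, and the weight at $v_j$ has law
$\tb(S\{v_j\},\,\theta+Nr)$.
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, turns on one observation. Campbell's
formula sees a product over atoms only through integrals over a single weight. At
a fixed atom, or for a nonzero count vector, prior times likelihood is a finite
measure on that weight. Its integral of $e^{-g(\psi)b}$ is therefore unchanged if
we replace this function by its posterior mean. Only the zero count vector at an
ordinary atom remains. It contributes the measure $(1-b)^{Nr}\nu(db)$, which is
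the weight intensity of the posterior.

\subsection{Comparison with earlier proofs}

Table~\ref{tab:proofs} lists the steps of the main earlier arguments alongside
ours.

\begin{table}[ht]
\caption{\label{tab:proofs} Four routes to Theorem~\ref{thm:main}. All four end
with the same one-dimensional beta calculation.}
\centering\small
\fbox{\begin{tabular}{p{0.23\textwidth}|p{0.68\textwidth}}
Proof & Steps \\ \hline
\citet{bmpj2011} & Joint, marginal, and posterior laws at finite intensity;
truncation; two convergence lemmas. \\[2pt]
\citet{james2017} & Joint law of the data and the Poisson process; exponential
change of measure; Palm disintegration at several points. \\[2pt]
\citet{bwj2018} & Separation of the fixed atoms; marking; thinning into
independent processes; conditional law of the points of a finite Poisson process;
induction on $N$. \\[2pt]
This paper & Campbell's formula; termwise comparison of two series; uniqueness of
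Laplace functionals.
\end{tabular}}
\end{table}

\noindent
\textbf{Comparison with \citet{bwj2018}.} Their Theorem~3.1 and Corollary~3.2 are
the closest earlier results. The distinction between zero and nonzero counts is
central there and in \citet{james2017}, and we use it too. What we remove is the
theory needed to exploit it. The standard proof of the marking theorem
\citep[Sec.~5.2]{kingman1993} averages over the marks, applies Campbell's formula,
and invokes uniqueness. These are all the probabilistic tools that our proof uses,
so the thinning argument already relies on them when it marks the atoms. It then
needs the independence of the thinned processes, the conditional independence and
law of their weights given their numbers and locations, and an induction over
observations. We replace those steps by the two rows of display~\eqref{eq:terms}.
In addition, \citet{bwj2018} assume that $L<\infty$ and that $H$ is a probability
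measure. Our calculation is the same when $L$ or $H(\Psi)$ is infinite.

\medskip\noindent
\textbf{Other uses of Laplace functionals.} Identifying a posterior by its Laplace
functional is a familiar idea; see, e.g., \citet{jlp2009} and
\citet{ghilotti2025}. The identity that we check, \eqref{eq:goal}, is also the
target of the limiting argument in Appendix~E of \citet{bmpj2011}, where it is
deduced from the finite-intensity theorem. Our point is that it can be checked
directly, and the averaging step that we use for this is taken from Kingman's
proof just cited. Related Poisson posteriors arise in multi-target tracking, where
\citet{mahler2003} differentiates generating functionals and \citet{caron2011}
reverse Markov kernels.

\section{Conclusions} \label{sec:conclusions}

We have reduced the conjugacy of the $\rbp$ and the $\nbp$ to one substitution in
Campbell's formula. The substitution does not depend on the form of the prior or
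of the count distribution, and Theorem~\ref{thm:general} below is stated
accordingly. It also applies to the Bernoulli process, to the three-parameter beta
process of \citet{teh2009}, and to draws with different shape parameters
$r_1,\dots,r_N$. No moments of the counts are used. In particular, the range
$\theta\le1$, where the expected total count is infinite, needs no separate
treatment.

\appendix

\section{Conjugacy proofs} \label{app:proofs}

\subsection{Reparameterized beta process and negative binomial process}

We obtain Theorem~\ref{thm:main} by substituting \eqref{eq:rbp} and \eqref{eq:nb}
into Theorem~\ref{thm:general} below. Condition \eqref{eq:finite} holds because
$1-(1-b)^{Nr}\le\max(1,Nr)\,b$ and $\int b\,\nu(db)=\gamma$. The ordinary
component of the posterior has weight intensity
\[
  p(\bz\mid b)\,\nu(db)
  =\gamma\theta\,b^{-1}(1-b)^{\theta+Nr-1}\,db
  =\gamma_{post}\theta_{post}\,b^{-1}(1-b)^{\theta_{post}-1}\,db.
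\]
The weights at $u_l$ and $v_j$ have densities proportional to
\[
  b^{\rho_l+S\{u_l\}-1}(1-b)^{\sigma_l+Nr-1}
  \qquad\text{and}\qquad
  b^{S\{v_j\}-1}(1-b)^{\theta+Nr-1},
\]
respectively. These are the stated beta laws. \qed

\subsection{General Poisson process intensity}

Let $B=\sum_k b_k\delta_{\psi_k}$ be any CRM as in Section~\ref{sec:crm}. Let
$p(\,\cdot\mid b)$ be any probability mass function on $\{0,1,2,\dots\}^N$,
measurable in $b$, such that
\begin{equation} \label{eq:finite}
  \int\big(1-p(\bz\mid b)\big)\,\nu(db)<\infty.
\end{equation}
Given the atoms of $B$, draw $\bi_k\sim p(\,\cdot\mid b_k)$ independently, and put
$\bI=\sum_k\bi_k\delta_{\psi_k}$.

Call a pair $(\psi,\bi)$ \emph{hidden} if $\psi\notin U$ and $\bi=\bz$, and
\emph{visible} otherwise. For a visible pair, the measure
$p(\bi\mid b)\,\nu_\psi(db)$ is finite, either because $\nu_\psi$ is a probability
measure or by \eqref{eq:finite}. We may therefore write the one-dimensional Bayes
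rule
\begin{equation} \label{eq:bayes}
  p(\bi\mid b)\,\nu_\psi(db)=z_{\psi,\bi}\,\pi_{\psi,\bi}(db),
\end{equation}
with $0\le z_{\psi,\bi}<\infty$ and $\pi_{\psi,\bi}$ a probability measure. When
$z_{\psi,\bi}=0$, we let $\pi_{\psi,\bi}$ be some fixed law on $W$.

\begin{theorem} \label{thm:general}
Given $\bI$, the measure $B$ is a CRM with the following two components.
\begin{itemize}
\item Its ordinary component has intensity $H(d\psi)\,p(\bz\mid b)\,\nu(db)$.
\item Its fixed atoms sit at the points of
$V=U\cup\{\psi:\bI\{\psi\}\ne\bz\}$, and the weight at $\psi\in V$ has law
$\pi_{\psi,\bI\{\psi\}}$.
\end{itemize}
\end{theorem}

This is the posterior formula of \citet{james2017} and \citet{bwj2018}, stated so
as to allow $L=\infty$ and $H(\Psi)=\infty$. With $p$ as in \eqref{eq:nb},
condition \eqref{eq:finite} holds whenever $\int b\,\nu(db)<\infty$. The theorem
thus includes both the finite- and the infinite-intensity theorems in Appendix~E
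of \citet{bmpj2011}.

\begin{proof}
Given $\bI$, draw $B'$ from the proposed posterior, which depends measurably on
$\bI$ (Appendix~\ref{app:meas}). We must show that $(\bI,B)$ and $(\bI,B')$ have
the same law. Fix measurable $f:\Psi\to[0,\infty)^N$ and $g:\Psi\to[0,\infty)$,
and write $\bI(f)=\sum_k f(\psi_k)\cdot\bi_k$.

\medskip\noindent
\textbf{Proposed posterior.} Let
$m(\psi,\bi)=\int e^{-g(\psi)b}\,\pi_{\psi,\bi}(db)$ for visible pairs, and let
$m(\psi,\bi)=1$ for hidden pairs. By \eqref{eq:campbell},
$\E[e^{-B'(g)}\mid\bI]=e^{-a}M$, where
\[
  a=\iint\big(1-e^{-g(\psi)b}\big)\,p(\bz\mid b)\,\nu(db)\,H(d\psi),
  \qquad
  M=\prod_{\psi\in V}m(\psi,\bI\{\psi\})=\prod_k m(\psi_k,\bi_k).
\]
The two products agree because the $\psi_k$ are distinct and those outside $V$
contribute a factor of one. By uniqueness of Laplace functionals, it suffices to
prove
\begin{equation} \label{eq:goal}
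  \E\big[e^{-\bI(f)}e^{-B(g)}\big]=e^{-a}\,\E\big[e^{-\bI(f)}M\big].
\end{equation}

\noindent
\textbf{Two products.} The expectations in \eqref{eq:goal} are
$\E\prod_k\phi_s(\psi_k,b_k,\bi_k)$ for $s=1$ and $s=2$, where
\[
  \phi_1(\psi,b,\bi)=e^{-f(\psi)\cdot\bi}\,e^{-g(\psi)b},
  \qquad
  \phi_2(\psi,b,\bi)=e^{-f(\psi)\cdot\bi}\,m(\psi,\bi).
\]
Averaging over the conditionally independent counts replaces $\phi_s$ by
$q_s(\psi,b)=\sum_{\bi}\phi_s(\psi,b,\bi)\,p(\bi\mid b)$. Each expectation is
therefore given by \eqref{eq:campbell}, with $D$ equal to
\[
  D_s(\psi)=\sum_{\bi}\int\big(1-\phi_s(\psi,b,\bi)\big)\,
  p(\bi\mid b)\,\nu_\psi(db).
\]
All terms are nonnegative, which justifies exchanging the sum and the integral.

\medskip\noindent
\textbf{Comparing terms.} By \eqref{eq:bayes} and the definition of $m$, the terms
indexed by $\bi$ are as follows:
\begin{equation} \label{eq:terms}
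\renewcommand{\arraystretch}{1.6}
\begin{array}{l|cc}
  (\psi,\bi) & \text{term of } D_1(\psi) & \text{term of } D_2(\psi)\\ \hline
  \text{visible}
    & z_{\psi,\bi}\big(1-e^{-f(\psi)\cdot\bi}\,m(\psi,\bi)\big)
    & \quad z_{\psi,\bi}\big(1-e^{-f(\psi)\cdot\bi}\,m(\psi,\bi)\big)\\
  \text{hidden}
    & \int\big(1-e^{-g(\psi)b}\big)\,p(\bz\mid b)\,\nu(db)
    & 0
\end{array}
\end{equation}
At $u_l$ every pair is visible, so $D_1(u_l)=D_2(u_l)$. At each $\psi\notin U$
exactly one pair is hidden, so $\int D_1\,dH=a+\int D_2\,dH$ in $[0,\infty]$.
Substituting these two identities into \eqref{eq:campbell} gives \eqref{eq:goal}.
\end{proof}

\subsection{Measurability} \label{app:meas}

The statement of Theorem~\ref{thm:general}, however it is proved, presupposes that
the proposed posterior is a measurable function of the data. We include the
routine check. Let $S=I_1+\dots+I_N$. If $A\subseteq\Psi\setminus U$ and
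$H(A)<\infty$, then the number of atoms of $S$ in $A$ has mean
$H(A)\int(1-p(\bz\mid b))\,\nu(db)<\infty$. Hence $S$ is almost surely finite on
every cell of a deterministic countable partition, made up of such sets $A$ and
the singletons $\{u_l\}$. Since the diagonal of $\Psi$ is measurable,
$\bI\{\psi\}=\int\mathbf 1\{\psi'=\psi\}\,\bI(d\psi')$ is jointly measurable in
$(\bI,\psi)$. It follows that
\[
  \log M=\sum_l\log m(u_l,\bI\{u_l\})
  +\int_{\Psi\setminus U}
  \frac{\log m(\psi,\bI\{\psi\})}{\max(1,S\{\psi\})}\,S(d\psi)
\]
is measurable in $\bI$. So is $e^{-a}M$, the integral of
$\mu\mapsto e^{-\mu(g)}$ under the proposed posterior. These functions of $\mu$
are closed under multiplication and generate the sigma algebra on measures. The
monotone class theorem therefore extends measurability in $\bI$ to the proposed
posterior probability of every event.

\end{document}
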